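\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{{\bf A Littlewood--Offord theorem for the constant objective value
property of multi-dimensional assignment problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\'Custi\'c and Klinz showed that if all feasible solutions of an axial or
planar assignment problem have the same objective value, then the cost array
is sum-decomposable. We study what follows if only a fraction $\delta$ of the
feasible solutions have the same value.

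For every feasible $(d,s)$ assignment problem of size $n>2^s$, we prove that
such a real cost array becomes sum-decomposable after changing
$O_d((\delta^{-2}-1)n^{d-s})$ of its $n^d$ entries. This is optimal in both
$\delta$ and $n$. It holds for all $\delta>0$ if $s\le3$, and for all
$\delta$ above a constant multiple of $1/n$ in general. For $\delta$ close
to $1$ the result, and with it the exact characterization, extends to costs
in any abelian group.
\end{abstract}

\section{Introduction}

Let $0<s<d$ and $n\ge2$ be integers, and write $[n]=\{1,\ldots,n\}$. An
instance of the \emph{$(d,s)$ assignment problem}, or $(d,s)$-AP, is given by
an array $C$ that assigns a cost $C(y)$ to each \emph{cell} $y\in[n]^d$. A set
$F$ of cells is a \emph{feasible solution} if its projection to any $s$
coordinates is a bijection onto $[n]^s$. Its \emph{objective value} is
\[
C(F)=\sum_{y\in F}C(y).
\]
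The problem is \emph{axial} if $s=1$ and \emph{planar} if $s=d-1$. For $s=2$
the feasible solutions are Latin squares or systems of mutually orthogonal
Latin squares. We consider only instances that have a feasible solution.

An instance has the \emph{constant objective value property} (COVP) if $C(F)$
does not depend on $F$. An array is \emph{sum-decomposable} if it is a sum of
arrays each of which depends on at most $s$ coordinates. Such arrays have the
COVP. We measure the deviation from these two properties as follows.

\begin{definition}
Let $p(C)$ be the largest fraction of the feasible solutions that share one
objective value. Let $\lambda(C)$ be $n^{s-d}$ times the least number of
entries that must be changed to make $C$ sum-decomposable.
\end{definition}

Thus $\lambda(C)\in[0,n^s]$ is the average number of changed entries that a
feasible solution meets. Our aim is to bound $p(C)$ in terms of $\lambda(C)$.
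\medskip

{\bf Related results.}
Berenguer's work on the travelling salesman problem~\cite{B79} yields the
COVP characterization for the $(2,1)$-AP. The extension to higher dimensions
is the main result of~\cite{CK14}.

\begin{theorem}[\'Custi\'c and Klinz~\cite{CK14}]\label{thm:CK}
For the axial problem with $n\ge3$ and for the planar problem, a real array
$C$ satisfies $p(C)=1$ if and only if $\lambda(C)=0$.
\end{theorem}

The condition $n\ge3$ is not stated in~\cite{CK14} but is needed, see
Example~\ref{ex:small}. The same paper shows that the equivalence fails for
$(d,s,n)=(4,2,3)$, and asks whether it holds for all $d$ and $s$ once $n$ is
large.

The equivalence says that the convex hull of the feasible solutions has the
same dimension as its linear relaxation. In this form it was proved by Appa,
Magos and Mourtos~\cite{AMM06} for $s=1$, $n\ge3$ and for $s=2$,
$n\ge\max\{5,d\}$. Bulutoglu~\cite{Bu19} gave a sufficient condition for
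general $d$ and $s$ by means of representation theory. Lee~\cite{L26} settled
all prime powers $n\ge d-1$ and found two infinite families of exceptions.
These results concern real costs and the case $p(C)=1$.

Upper bounds on $p(C)$ belong to Littlewood--Offord theory, whose basic
inequalities are due to Erd\H os~\cite{E45} and Hal\'asz~\cite{H77}. For the
$(2,1)$-AP such bounds were obtained by Roos~\cite{R23}, and we claim no
novelty in that case. Much more is known for cost matrices of rank
one~\cite{BBDV26,DNPTV25,HPZ26}. In higher dimensions, exchanging disjoint
pairs of indices turns the objective value into a polynomial in $O(n)$ Boolean
variables. A general bound for such polynomials, even the optimal one of
Grebennikov~\cite{G26}, cannot be of smaller order than $n^{-1/2}$, whereas
our bound goes down to $n^{-s/2}$.
\medskip

{\bf Results and organization of the paper.}
Our main result, Theorem~\ref{thm:main}, gives for real costs and $n>2^s$ the
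inequality
\begin{equation}\label{eq:main}
p(C)\le\frac{1}{\sqrt{1+c\,\lambda(C)}}
\end{equation}
with a constant $c>0$ independent of $n$ and $C$. We prove it for every array
if $s\le3$. For larger $s$ we prove it if $\lambda(C)\le n^2$ or
$\lambda(C)\ge n^{s-2+\varepsilon}$, and we obtain $p(C)=O(1/n)$ in between.
Inequality~\eqref{eq:main} is best possible up to the value of $c$.

Section~\ref{sec:tools} contains two lemmas on random feasible solutions and
sum-decomposable arrays. Section~\ref{sec:groups} treats the case where $p(C)$
is close to $1$, for costs in any abelian group. In Section~\ref{sec:real} we
prove the main result and discuss its optimality.

\section{Feasible solutions and sum-decomposable arrays}\label{sec:tools}

The letters $K$ and $c$ denote positive constants that may change from line to
line. They may depend on $d$ and on parameters declared to be fixed, but never
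on $n$, on the array or on a feasible solution.

\subsection{Random feasible solutions}

A \emph{symbol} is a pair $(l,a)\in[d]\times[n]$. A cell $y$ \emph{contains}
the $d$ symbols $(l,y_l)$. Fix a feasible solution $F$, apply independent
uniform permutations $\pi_1,\ldots,\pi_d$ of $[n]$ to its coordinates, and call
the resulting feasible solution $\Phi$. The \emph{position} of the symbol
$(l,a)$ is $\pi_l^{-1}(a)$. So $y\in\Phi$ exactly if the positions of the
symbols of $y$ form a cell of $F$. Put
\[
p_F(C)=\max_z\PP(C(\Phi)=z).
\]
The solution $\Phi$ is uniform in the orbit of $F$, called its \emph{isotopy
class}. These classes partition the feasible solutions, so
$p(C)\le\max_Fp_F(C)$. We prove all upper bounds for $p_F(C)$.

The \emph{weight} of a real array $f$ is $w(f)=n^{s-d}\sum_yf(y)=\E f(\Phi)$.
For a set $S$ of cells we write $w(S)=n^{s-d}|S|$ and $N(S)=|\Phi\cap S|$. We
bound moments through conditional expectations, in the spirit of Kim and
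Vu~\cite{KV00}.

\begin{lemma}\label{lem:cond}
Fix $j\ge1$. Let $f\ge0$, and let $X$ be a set of at most $j$ cells with
$\PP(X\subseteq\Phi)>0$. Then
\[
\E[f(\Phi)\mid X\subseteq\Phi]\le K(w(f)+\max f).
\]
In particular, $\E N(S)^j\le Kw(S)$ whenever $w(S)\le1$.
\end{lemma}

\begin{proof}
Expose the positions of the $m\le dj$ symbols occurring in $X$. They determine
whether $X\subseteq\Phi$. Every other symbol has at least
$\max\{1,n-m\}\ge n/(m+1)$ possible positions. If a cell $y$ contains $t\le s$
exposed symbols, then at most $n^{s-t}$ cells of $F$ can be mapped to $y$, each
with probability at most $Kn^{t-d}$. These cells $y$ contribute at most
$Kw(f)$. At most $\binom ms$ cells of $\Phi$ contain more than $s$ exposed
symbols, since any $s$ symbols lie in at most one cell of $\Phi$. This proves
the first claim. For the second, expand $N(S)^j$ and apply the first claim
$j-1$ times.
\end{proof}

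\subsection{The distance from sum-decomposable arrays}

Let $T\subseteq[d]$ have $s+1$ elements. For $l\in T$ let $M_l$ be an
involution of $[n]$. It acts on the $l$-th coordinate of cells, and hence on
arrays. Define
\[
\partial=\prod_{l\in T}(1-M_l).
\]
This operator annihilates every sum-decomposable array. Also,
$\partial C(y)=0$ if $M_l$ fixes $y_l$ for some $l\in T$. The next proof uses a
random base point, a device familiar from direct sum testing, see for
example~\cite{DG19}.

\begin{lemma}\label{lem:diff}
For every array $C$ with entries in an abelian group, one can choose $T$ and
the $M_l$ such that $w(\supp\partial C)\ge2^{-d}\lambda(C)$.
\end{lemma}

\begin{proof}
Let $y$ and $z$ be independent uniform cells. Let $L_l$ be the operator that
substitutes $z_l$ for the $l$-th argument of an array, and let $\beta_T$ be the
probability that $\prod_{l\in T}(1-L_l)C$ is nonzero at $y$. We have
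\[
C=\sum_{I\subseteq[d]}\ \prod_{l\in I}(1-L_l)\prod_{l\notin I}L_l\,C.
\]
For each $z$, the terms with $|I|\le s$ form a sum-decomposable array. The
terms in which the $s+1$ smallest elements of $I$ form a given set $T$ add up
to
\[
\prod_{l\in T}(1-L_l)\prod_{l\notin T,\ l<\max T}L_l\,C.
\]
This is nonzero at $y$ with probability $\beta_T$, because the second product
only replaces some uniform coordinates by other independent uniform ones. Hence
$n^{-s}\lambda(C)\le\sum_T\beta_T$, and some $T$ has
$n^s\beta_T\ge2^{-d}\lambda(C)$.

Now choose the $M_l$ independently and uniformly among the involutions with at
most one fixed point. Each value other than $y_l$ equals $M_l(y_l)$ with
probability at least $1/n$, and the outcomes with $z_l=y_l$ for some $l\in T$
contribute nothing to $\beta_T$. So the mean of $w(\supp\partial C)$ is at
least $n^s\beta_T$.
\end{proof}

\section{The COVP for costs in an abelian group}\label{sec:groups}

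The definitions of $p(C)$ and $\lambda(C)$ use only addition, so they make
sense in any abelian group.

\begin{theorem}\label{thm:groups}
There is $c=c(d)>0$ such that every feasible instance of the $(d,s)$-AP of size
$n>2^s$ with costs in an abelian group satisfies
\[
c\min\{1,\lambda(C)\}\le1-p(C)\le\lambda(C).
\]
The lower bound also holds for each $1-p_F(C)$. In particular, the instance has
the COVP if and only if $C$ is sum-decomposable.
\end{theorem}

\begin{proof}
The entries in which $C$ differs from a nearest sum-decomposable array are met
by at most a fraction $\lambda(C)$ of the feasible solutions. This gives the
upper bound.

For the lower bound let $\lambda(C)>0$, take $\partial$ from
Lemma~\ref{lem:diff}, and assume $T=[s+1]$. Choose $S\subseteq\supp\partial C$
with $w(S)=\min\{1,w(\supp\partial C)\}$. For $y\in S$ let $B(y)$ be the set of
cells $y'$ with $y'_l\in\{y_l,M_l(y_l)\}$ for all $l\in T$. Call $y$
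\emph{lonely} if $\Phi\cap B(y)=\{y\}$.

Condition on the positions of the symbols of $y$ forming a given cell $x\in F$.
The positions $b_l$ of the symbols $(l,M_l(y_l))$ are then independent and
uniform in $[n]\setminus\{x_l\}$. The cell $y$ is lonely if no corner of
$\prod_{l\in T}\{x_l,b_l\}$ other than $(x_l)_{l\in T}$ lies in the projection
of $F$ to $T$. Expose $b_1,\ldots,b_{s+1}$ in turn. At step $l$ consider the
$2^{l-1}$ corners that use $b_l$ and none of $b_{l+1},\ldots,b_{s+1}$. Each of
them forbids exactly one value of $b_l$, and $x_l$ is among the forbidden
values. So each step succeeds with probability at least
$(n-2^s)/(n-1)\ge2^{-s}$.

Thus the number of lonely cells has mean at least $c\,w(S)$. Its second moment
is at most $\E N(S)^2\le Kw(S)$ by Lemma~\ref{lem:cond}. By the
Cauchy--Schwarz inequality, a lonely cell exists with probability at least
$c\,w(S)$.

Let $\Gamma$ be the abelian group generated by the transpositions that make up
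the $M_l$. Suppose that $y$ is lonely. For $I\subseteq T$ let $\tau_I\in\Gamma$
exchange $y_l$ and $M_l(y_l)$ in each coordinate $l\in I$. For every
$g\in\Gamma$, the only cell of $g\Phi$ in $B(y)$ is $gy$. Cells outside $B(y)$
cancel in the following sum, so
\[
\sum_{I\subseteq T}(-1)^{|I|}C(\tau_Ig\Phi)=\partial C(gy)=\pm\partial C(y)\ne0.
\]
Hence $C(g\Phi)$ is not constant on any coset of $\{\tau_I:I\subseteq T\}$. For
each value $z$, at least a fraction $2^{-s-1}$ of the $g\in\Gamma$ therefore
satisfy $C(g\Phi)\ne z$. Since $g\Phi$ is distributed like $\Phi$, we obtain
$\PP(C(\Phi)\ne z)\ge c\,w(S)$, as required.
\end{proof}

For $s=1$ and $s=2$ the condition $n>2^s$ cannot be relaxed to $n\ge2^s$.

\begin{example}\label{ex:small}
For $(d,s,n)=(3,1,2)$ the real array $C(y)=(-1)^{y_1+y_2+y_3}$ is not
sum-decomposable. Every feasible solution consists of two antipodal cells and
has value $0$. These parameters are among the exceptions in~\cite{L26}.

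For $(d,s,n)=(4,2,4)$ let $C$ be the indicator of $\{1,2\}^3\times[4]$, with
values in $\mathbb Z_2$. Taking $T=[3]$ and $M_l=(1\,3)(2\,4)$ gives
$\partial C\ne0$, so $C$ is not sum-decomposable. Every Latin square of order
$4$ with an orthogonal mate is isotopic to the addition table of
$\mathbb F_2^2$. Hence $C(F)$ counts the solutions of two linear equations on
a $3$-dimensional affine space over $\mathbb F_2$. This number is even, so $C$
has the COVP.
\end{example}

\section{The COVP for a fraction of the feasible solutions}\label{sec:real}

From now on all costs are real.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is $c=c(d,\varepsilon)>0$ such that every
feasible instance of the $(d,s)$-AP of size $n>2^s$ satisfies the following,
where $\lambda=\lambda(C)$.
\begin{itemize}
\item[(i)] $p(C)\le(1+c\min\{\lambda,n^2\})^{-1/2}$.
\item[(ii)] $p(C)\le(1+c\lambda)^{-1/2}$ if $s\le3$ or
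$\lambda\ge n^{s-2+\varepsilon}$.
\end{itemize}
Both bounds also hold for each $p_F(C)$.
\end{theorem}

For $n\le2^s$, both $\lambda$ and the number of feasible solutions are bounded
in terms of $d$. So (i) and (ii) extend to every such $n$ for which the COVP
implies sum-decomposability. By Theorem~\ref{thm:CK}, this includes all sizes
of the planar problem.

We first treat arrays with small $\lambda$, by finding many pairs of symbols
whose exchange alters the objective value. An induction based on Hal\'asz's
inequality then reduces the general case to this one.

Fix $\varepsilon$, which we may assume to be at most $1$. Until the proof of
Theorem~\ref{thm:main} at the end of Subsection~\ref{sub:ind}, we assume that
$n$ is large in terms of all fixed parameters. Put
\[
r=\lfloor n^{\varepsilon/(5d^2)}\rfloor,\qquad A=4s+1,\qquad R=r^{A+2},
\]
and fix a power of two $q=q(d,\varepsilon)$ such that $r^q>n^s$. Note that
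$R^{s+1}=o(n)$, $r^A\le n^\varepsilon$ and $r^{2d}\le n^{1/5}$. In the
auxiliary statements $\lambda\ge1$ is a free parameter.

\subsection{Isolated cells}

We use the standard passage from a spectral gap to moment bounds, see Aida and
Stroock~\cite{AS94}.

\begin{lemma}\label{lem:gap}
Let $f$ be a real function of mean zero on a product of symmetric groups, each
acting on at least $n/2$ points. Put $V=\frac1n\sum_\tau(f-f\circ\tau)^2$,
where $\tau$ runs over the transpositions in all factors. Then
$\E f^{2q}\le K\,\E V^q$.
\end{lemma}

\begin{proof}
On the symmetric group of degree $m$, the smallest nonzero eigenvalue of
$\sum_\tau(1-\tau)$ is $m$, see~\cite{DS81}. Hence
$\operatorname{Var}g\le\frac1n\sum_\tau\E(g-g\circ\tau)^2$ for all functions
$g$ on the product. In particular $\|f\|_2^2\le\|V\|_1$. For $j\ge2$ take
$g=|f|^j$ and use
$(|a|^j-|b|^j)^2\le j^2(|a|^{2j-2}+|b|^{2j-2})(a-b)^2$. This gives
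\[
\E|f|^{2j}\le(\E|f|^j)^2+2j^2\,\E\big[|f|^{2j-2}V\big].
\]
By H\"older's inequality, $\|f\|_{2j}^2\le\|f\|_j^2+2j^2\|V\|_j$. Apply this
for $j=2,4,\ldots,q$.
\end{proof}

\begin{definition}
A set $S$ of cells is \emph{$(\kappa,\lambda)$-spread} if, for any two distinct
symbols, the cells of $S$ containing both have weight at most
$\lambda/(\kappa r^A)$.
\end{definition}

\begin{proposition}\label{prop:iso}
Fix $\kappa\in(0,1]$. Let $1\le\lambda\le r^2$, and let $S_1\subseteq S$
satisfy $w(S_1)\ge\kappa\lambda$ and $w(S)\le\lambda/\kappa$. Let $S$ be
partitioned into blocks of weight at most $\lambda/R$. Let $Z$ be the number of
blocks whose intersection with $\Phi$ is a single cell belonging to $S_1$. Then
\[
\PP(Z<\kappa\lambda/4)\le K(\lambda^{-q}+1/n).
\]
The term $1/n$ can be omitted if $S$ is $(\kappa,\lambda)$-spread.
\end{proposition}

\begin{proof}
Call a symbol \emph{heavy} if the cells of $S$ containing it have weight more
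than $1$, and \emph{light} otherwise. There are at most $d\lambda/\kappa$ heavy
symbols. Let $\sigma$ be the list of their positions. Let $\Omega$ be the set
of all cells with more than $s$ heavy symbols. Then
$w(\Omega)\le(d\lambda/\kappa)^{s+1}/n=o(1)$. The number $N^*=N(\Omega)$ is
determined by $\sigma$, and Lemma~\ref{lem:cond} gives
\begin{equation}\label{eq:star}
\E(N^*)^q\le K.
\end{equation}
Let $N_1=N(S_1\setminus\Omega)$. Let $N_2$ count the ordered pairs of distinct
cells of $\Phi\cap(S\setminus\Omega)$ that lie in a common block. Then
\begin{equation}\label{eq:Z}
Z\ge N_1-N_2-N^*.
\end{equation}

\emph{Step 1: $Z$ is close to $\E[Z\mid\sigma]$.}
Let $\tau$ run over the transpositions of two light symbols in one coordinate.
Let $S_\tau$ consist of the cells of $S$ moved by $\tau$, together with their
images. Then $w(S_\tau)\le4$. Adding a cell to $\Phi$ or deleting one changes
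$Z$ by at most $1$, so $|Z(\Phi)-Z(\tau\Phi)|\le2N(S_\tau)$. Every cell is
moved by at most $dn$ transpositions. Hence the array
$g=\frac1n\sum_\tau\mathbf 1_{S_\tau}$ satisfies $\max g\le d$ and
$w(g)\le2d\,w(S)$.

Expand the mean of $(\frac1n\sum_\tau N(S_\tau)^2)^q$ as a sum over $q$ triples
$(\tau,y,y')$ with $y,y'\in S_\tau$, and sum out the triples one at a time by
Lemma~\ref{lem:cond}. The sum over $y'$ costs a factor $K$. The sum over
$(\tau,y)$, together with one factor $1/n$, costs $K(w(g)+d)\le K\lambda$. So
this mean is at most $K\lambda^q$. Applying Lemma~\ref{lem:gap} for each
$\sigma$ and averaging, we get
\begin{equation}\label{eq:conc}
\E\big(Z-\E[Z\mid\sigma]\big)^{2q}\le K\lambda^q.
\end{equation}

\emph{Step 2: the conditional mean of $N_1$.}
Let $y$ have $j\le s$ heavy symbols. Exactly $n^{s-j}$ cells of $F$ use their
positions. Each such cell that uses no further position of a heavy symbol is
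mapped to $y$ with conditional probability at least $n^{j-d}$. If $j<s$, at
most $(d\lambda/\kappa)n^{s-j-1}$ cells are excluded, which is less than half.
If $j=s$, the unique cell is excluded only if $y$ agrees in $s$ coordinates
with a cell of $\Phi\cap\Omega$. Such cells $y$ have total weight at most
$2^dN^*$. Therefore
\begin{equation}\label{eq:N1}
\E[N_1\mid\sigma]\ge\tfrac12\big(\kappa\lambda-w(\Omega)-2^dN^*\big).
\end{equation}

\emph{Step 3: the conditional mean of $N_2$.}
The \emph{heavy part} of a cell is its set of heavy symbols. For a set $h$ of
at most $s$ heavy symbols, let $u(h)$ be the weight of the cells of $S$ with
heavy part $h$. There are at most $K\lambda^s$ such sets, so
\begin{equation}\label{eq:u}
\sum_hu(h)\le\lambda/\kappa,\qquad
\Big(\sum_h\sqrt{u(h)}\Big)^2\le K\lambda^{s+1}.
\end{equation}
Take distinct $y,y'\in S\setminus\Omega$ with heavy parts $h,h'$ of sizes
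$j,j'$. Let $I$ be the set of coordinates in which they share a light symbol,
and call $(h,h',I)$ the \emph{type} of $(y,y')$. Let $G=G(h,h',I)$ count the
pairs of distinct cells $x,x'\in F$ such that $x$ uses the positions of $h$,
the cell $x'$ uses those of $h'$, and $x,x'$ agree on $I$. The cells $y,y'$
together contain $2d-j-j'-|I|$ light symbols, so
\begin{equation}\label{eq:pair}
\PP(y,y'\in\Phi\mid\sigma)\le KG\,n^{j+j'+|I|-2d}.
\end{equation}

If $j'+|I|\le s$, choosing first $x$ and then $x'$ gives
$G\le n^{s-j}n^{s-j'-|I|}$, so \eqref{eq:pair} is at most $Kn^{2s-2d}$. The
case $j+|I|\le s$ is symmetric. Blocks have weight at most $\lambda/R$, so
these types contribute at most $K\lambda^2/R=o(\lambda)$ to
$\E[N_2\mid\sigma]$.

Call the other types, those with $\min\{j,j'\}+|I|>s$, \emph{rigid}. For them
$x$ and $x'$ determine each other. Hence
\[
\omega(h,h',I):=G\,n^{(j+j')/2-s}\le n^{-|j-j'|/2}.
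\]
For $e\in[n]^I$ let $a(e)$ count the cells of $S$ that have heavy part $h$ and
equal $e$ on $I$. Define $a'(e)$ in the same way for $h'$. Since
$a(e)\le n^{d-j-|I|}$, we have $\sum_ea(e)^2\le u(h)n^{2d-s-j-|I|}$. So the
number of pairs of type $(h,h',I)$ is at most
\[
\sum_ea(e)a'(e)\le\sqrt{u(h)u(h')}\;n^{2d-s-|I|-(j+j')/2}.
\]
By \eqref{eq:pair}, this type contributes at most
$K\sqrt{u(h)u(h')}\,\omega(h,h',I)$. By \eqref{eq:u}, the rigid types with
$j\ne j'$ together contribute at most $K\lambda^{s+1}n^{-1/2}=o(\lambda)$. Thus
\begin{equation}\label{eq:N2}
\E[N_2\mid\sigma]\le o(\lambda)+KW,\qquad
W=\sum\sqrt{u(h)u(h')}\,\omega(h,h',I),
\end{equation}
where the sum extends over the rigid types with $j=j'$.

\emph{Step 4: $W$ is small.}
If $h=h'$ or $j\le1$ in a term of $W$, then $x$ and $x'$ would agree in at
least $s$ coordinates, so $G=0$. In particular, if $S$ is
$(\kappa,\lambda)$-spread, every term is at most $\lambda/(\kappa r^A)$. Then
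$W\le K\lambda^{2s+1}/r^A=o(\lambda)$ for every $\sigma$. In general we claim
\begin{equation}\label{eq:W}
\E W^2\le K\lambda^2/n.
\end{equation}

Let $v\in h'\setminus h$. Condition on the positions of at most $4s$ symbols
other than $v$, including all the remaining symbols of $h\cup h'$. Since
$j'-1+|I|\ge s$, the cell $x$ determines $x'$ and hence the position of $v$.
So the sum of $G$ over all possible positions of $v$ is at most $n^{s-j}$, and
the conditional mean of $\omega(h,h',I)$ is at most $2/n$. The same holds for
$v\in h\setminus h'$. In particular $\E\omega\le2/n$ for every term of $W$.

Now $\E W^2$ is a sum of terms
\[
\sqrt{u(h_1)u(h_2)u(h_3)u(h_4)}\ \E\big[\omega(h_1,h_2,I)\,\omega(h_3,h_4,I')\big].
\]
If some symbol lies in exactly one $h_i$, we average over its position first
and find that the mean is at most $4/n^2$. By \eqref{eq:u}, these terms add up
to at most $K\lambda^{2s+2}/n^2\le K\lambda^2/n$.

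In the other terms every symbol lies in at least two of the $h_i$, and the mean
is at most $2/n$ because $\omega\le1$. Fix $I$, $I'$, the coordinates used by
each $h_i$, and the pattern of equalities among their symbols. There are at
most $K$ choices. It remains to sum $\prod_i\sqrt{u(h_i)}$ over one variable
for each distinct symbol. For two or more nonnegative functions $f_i$ one has
$\sum_a\prod_if_i(a)\le\prod_i(\sum_af_i(a)^2)^{1/2}$. We apply this to one
variable after another, as in Finner's inequality~\cite{F92}, and bound the sum
by $(\sum_hu(h))^2\le K\lambda^2$. This proves \eqref{eq:W}.

Finally, \eqref{eq:Z}, \eqref{eq:N1} and \eqref{eq:N2} give
\[
Z\ge\kappa\lambda/2-o(\lambda)-KN^*-KW-\big|Z-\E[Z\mid\sigma]\big|.
\]
If $Z<\kappa\lambda/4$, one of the last three terms exceeds $\kappa\lambda/16$.
Markov's inequality with \eqref{eq:star}, \eqref{eq:W} and \eqref{eq:conc}
bounds the three probabilities by $K\lambda^{-q}$, $K/n$ and $K\lambda^{-q}$.
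The second event is impossible if $S$ is $(\kappa,\lambda)$-spread.
\end{proof}

\subsection{From small to large distances}\label{sub:ind}

For $a=(a_1,\ldots,a_m)\in\mathbb R^m$ put
$\rho(a)=\max_z\PP(\sum_j\xi_ja_j=z)$, where the $\xi_j$ are independent and
uniform in $\{0,1\}$. Deleting entries of $a$ does not decrease $\rho(a)$. A
\emph{signed sum} is one of the $(2m)^{2q}$ expressions
$\pm a_{j_1}\pm\cdots\pm a_{j_{2q}}$, with repeated indices allowed.

\begin{theorem}[Erd\H os~\cite{E45}, Hal\'asz~\cite{H77}]\label{thm:EH}
If $a_1,\ldots,a_m$ are nonzero, then $\rho(a)\le m^{-1/2}$. If exactly $H$
signed sums vanish, then also $\rho(a)\le KHm^{-2q-1/2}$, where $K$ depends
only on $q$.
\end{theorem}

The second bound is stated for integers in~\cite[Theorem~1.1]{FJLS19}, with an
additional term exponentially small in $m$, which is absorbed since $H\ge1$.
The real case follows by mapping the group generated by the $a_j$ additively to
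$\mathbb Z$, in such a way that no $a_j$ and no nonzero signed sum is sent
to $0$.

Fix $T$ and the involutions $M_l$; the constants below do not depend on this
choice. Write $\|a\|$ for the distance from a real number $a$ to $\mathbb Z$,
and put $b(C)=|\E\exp(2\pi\mathrm i\,C(\Phi))|$. We bound $p_F(C)$ and $b(C)$
simultaneously. The bound on $b$ supplies the nonzero entries that
Theorem~\ref{thm:EH} requires.

\begin{definition}
An array $C$ is \emph{$(i,\kappa,\lambda)$-regular} with sets $S_0\subseteq S$
if
\begin{itemize}
\item[(a)] $S$ contains $\supp C$, is invariant under every $M_l$, and
$w(S)\le\lambda/\kappa$;
\item[(b)] $w(S_0)\ge\kappa\lambda$, and $\|2^j\partial C(y)\|\ge\kappa$ for
all $y\in S_0$ and $j=0,\ldots,i$.
\end{itemize}
We then put $\eta=n^{-s}$ if $S$ is $(\kappa,\lambda)$-spread, and $\eta=1/n$
otherwise.
\end{definition}

\begin{proposition}\label{prop:ind}
Fix an integer $i\ge0$ and $\kappa\in(0,1]$. Let $C$ be
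$(i,\kappa,\lambda)$-regular, where $r^i\le\lambda\le r^{i+1}$. Then
$p_F(C)\le K(\lambda^{-1/2}+\eta)$. If $i\ge1$, then also $b(C)\le K\eta$.
\end{proposition}

\begin{proof}
A \emph{pair} of $M_l$ consists of two symbols that $M_l$ exchanges. For a pair
$P$ let $S[P]$ be the set of cells of $S$ containing a symbol of $P$. Call $P$
\emph{thin} if $w(S[P])\le\lambda/R$. Each $M_l$ has at most $R/\kappa$ pairs
that are not thin. The cells whose symbols in all coordinates of $T$ belong to
such pairs have weight at most $(2R/\kappa)^{s+1}/n=o(1)$. No cell of $S_0$ is
fixed by any $M_l$. So there is $k\in T$ such that the thin pairs of $M_k$
satisfy
\begin{equation}\label{eq:thin}
\sum_Pw(S_0\cap S[P])\ge\frac{\kappa\lambda}{2d}.
\end{equation}

From now on $P$ runs over these pairs. The array $D=(1-M_k)C$ is supported in
$S$. Exchanging the two symbols of $P$ in $\Phi$ subtracts
\[
Y_P=\sum_{y\in\Phi\cap S[P]}D(y)
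\]
from the objective value, and the effects of different pairs add up. Partition
the pairs into classes, let $Y_j$ be the sum of the $Y_P$ in class $j$, and put
$Y=(Y_j)_j$. Independently for each class, exchange all its pairs with
probability $1/2$. The resulting solution is distributed like $\Phi$ and has
value $C(\Phi)-\sum_j\xi_jY_j$. Hence, for every partition,
\begin{equation}\label{eq:swap}
p_F(C)\le\E\rho(Y),\qquad
b(C)\le\E\prod_j|\cos\pi Y_j|\le\E\exp\Big(-\frac12\sum_j\sin^2\pi Y_j\Big).
\end{equation}
We proceed by induction on $i$, for all $\kappa$ at once.

\emph{The case $i\le1$.}
Let each pair form a class of its own. Let $S_1$ be the set of cells
$y\in\bigcup_PS[P]$ with $\|D(y)\|\ge2^{-s}\kappa$. For $y\in S_0\cap S[P]$,
the number $\partial C(y)$ is an alternating sum of $D$ over the orbit of $y$
under the $M_l$ with $l\ne k$. This orbit consists of $2^s$ cells of $S[P]$,
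and by (b) it meets $S_1$. So \eqref{eq:thin} gives $w(S_1)\ge c\lambda$.

Apply Proposition~\ref{prop:iso}, with a smaller constant in place of $\kappa$,
to $\bigcup_PS[P]$ with the blocks $S[P]$. With probability at least
$1-K(\lambda^{-q}+\eta)$, at least $c\lambda$ pairs have
$\|Y_P\|\ge2^{-s}\kappa$. By \eqref{eq:swap} and the first bound of
Theorem~\ref{thm:EH},
\[
p_F(C)\le K(\lambda^{-1/2}+\eta),\qquad
b(C)\le e^{-c\lambda}+K(\lambda^{-q}+\eta).
\]
If $i=1$, then $\lambda^{-q}\le r^{-q}\le\eta$, and so $b(C)\le K\eta$.

\emph{The case $i\ge2$.}
Assign the pairs independently and uniformly to $r$ classes. Let $S^j$ be the
union of the sets $S[P]$ in class $j$. By Chernoff's bounds, a sum of
independent variables in $[0,\lambda/R]$ with mean $\mu$ exceeds
$2\mu+r\lambda/R$ with probability at most $e^{-r}$, and falls below $\mu/2$
with probability at most $e^{-\mu R/(8\lambda)}$. Recall that
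$r\lambda/R=\lambda/r^{A+1}$. By \eqref{eq:thin} and a union bound over at most
$Krn^2$ events, we can fix a partition such that for all $j$
\[
w(S^j)\le\frac{3\lambda}{\kappa r},\qquad
w(S_0\cap S^j)\ge\frac{\kappa\lambda}{4dr},
\]
and such that each $S^j$ is $(\kappa/3,\lambda/r)$-spread if $S$ is
$(\kappa,\lambda)$-spread.

A signed sum $\pm Y_{j_1}\pm\cdots\pm Y_{j_{2q}}$ equals $C'(\Phi)$, where $C'$
is the entrywise product of $D$ with
$\chi=\pm\mathbf 1_{S^{j_1}}\pm\cdots\pm\mathbf 1_{S^{j_{2q}}}$. The array
$\chi$ is invariant under all $M_l$, and $(1-M_k)^2=2(1-M_k)$. Hence
$\partial C'=2\chi\,\partial C$. Suppose that some index $j$ occurs exactly
once. Then $\chi=\pm1$ on $S^j$, so $C'$ is
$(i-1,\kappa',\lambda/r)$-regular for $\kappa'=\kappa/(6qd)$, with the sets
\[
S_0\cap S^j\ \subseteq\ S^{j_1}\cup\cdots\cup S^{j_{2q}}.
\]
The larger set is $(\kappa',\lambda/r)$-spread if $S$ is
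$(\kappa,\lambda)$-spread. The induction hypothesis gives
\begin{equation}\label{eq:hyp}
p_F(C')\le K\big((r/\lambda)^{1/2}+\eta\big),\qquad b(C')\le K\eta.
\end{equation}
The signed sums in which no index occurs exactly once involve at most $q$
distinct indices. They form a fraction at most $Kr^{-q}\le K\eta$ of all signed
sums.

Put $U=\frac1r\sum_j\cos2\pi Y_j$. Then $U^{2q}$ is the average of
$\exp(2\pi\mathrm i\,C'(\Phi))$ over all signed sums. By \eqref{eq:hyp} we have
$\E U^{2q}\le K\eta$, and so $\PP(U>1/2)\le K\eta$. If $U\le1/2$, then
$\sum_j\sin^2\pi Y_j\ge r/4$. Thus \eqref{eq:swap} yields
$b(C)\le e^{-r/8}+K\eta\le K\eta$.

If $U\le1/2$, then moreover at least $r/4$ of the $Y_j$ are nonzero. Applying
Theorem~\ref{thm:EH} to these gives $\rho(Y)\le KHr^{-2q-1/2}$, where $H$
counts all vanishing signed sums of $Y$. By \eqref{eq:hyp},
$\E H\le Kr^{2q}((r/\lambda)^{1/2}+\eta)$. Therefore
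\[
p_F(C)\le K\eta+Kr^{-1/2}\big((r/\lambda)^{1/2}+\eta\big)
\le K(\lambda^{-1/2}+\eta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Subtracting a nearest sum-decomposable array, we may assume that
$w(\supp C)=\lambda>0$. Put $\Lambda=\min\{\lambda,n^2\}$ in case (i) and
$\Lambda=\lambda$ in case (ii). We first show that
\begin{equation}\label{eq:large}
p_F(C)\le K_1\Lambda^{-1/2}
\end{equation}
for a constant $K_1\ge1$. This is trivial if $\lambda<1$ or if $n$ is bounded.
Otherwise choose $i<q$ with $r^i\le\lambda\le r^{i+1}$, which is possible since
$\lambda\le n^s<r^q$.

Take $\partial$ from Lemma~\ref{lem:diff}. Let $S$ be the closure of $\supp C$
under the $M_l$, so that $w(S)\le2^d\lambda$. Put
$\kappa=\min\{2^{-d-1},1/(8q)\}$. For each real $a\ne0$, the numbers $t>0$ with
$\|ta\|<\kappa$ have asymptotic density $2\kappa\le1/(4q)$. By averaging, there
is $t>0$ such that at least half of the cells $y\in\supp\partial C$ satisfy
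$\|2^jt\,\partial C(y)\|\ge\kappa$ for all $j=0,\ldots,i$. Hence $tC$ is
$(i,\kappa,\lambda)$-regular, and Proposition~\ref{prop:ind} gives
\[
p_F(C)=p_F(tC)\le K(\lambda^{-1/2}+\eta).
\]
As $\eta\le1/n$, this proves \eqref{eq:large} in case (i).

The cells containing two given symbols have weight at most $n^{s-2}$. If
$\lambda\ge n^{s-2+\varepsilon}$, then $S$ is therefore
$(\kappa,\lambda)$-spread, and $\eta=n^{-s}\le\lambda^{-1/2}$. If $s\le3$ and
$\lambda<n^{s-2+\varepsilon}$, then $\lambda\le n^2$ and case (i) applies. So
\eqref{eq:large} holds in case (ii) as well.

If $\Lambda\ge2K_1^2$, then \eqref{eq:large} gives
$p_F(C)^{-2}\ge1+\Lambda/(2K_1^2)$. Otherwise Theorem~\ref{thm:groups} gives
$p_F(C)^{-2}\ge1+c\min\{1,\lambda\}\ge1+c\Lambda/(2K_1^2)$.
\end{proof}

\subsection{Optimality}

Let $\nu=\lfloor n/2\rfloor$. Every array $C$ supported in $[\nu]^d$ satisfies
\begin{equation}\label{eq:exact}
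\lambda(C)=w(\supp C).
\end{equation}
Indeed, take $T=[s+1]$ and let each $M_l$ exchange $a$ and $a+\nu$ for all
$a\in[\nu]$. The cells $y\in\supp C$ have disjoint orbits under the $M_l$, and
$\partial C(y)=C(y)\ne0$. So a sum-decomposable array differs from $C$
somewhere in each of these orbits.

\begin{proposition}
Let the $(d,s)$-AP of size $n$ be feasible, and let $\lambda=mn^{s-d}$ for an
integer $1\le m\le\nu^d$. Then some array $C$ with entries in $\{0,1,-1\}$ has
$\lambda(C)=\lambda$ and $p(C)\ge(1+60\lambda)^{-1/2}$.
\end{proposition}

\begin{proof}
Put independent uniform signs on $m$ cells of $[\nu]^d$ and zeros elsewhere.
Then $\lambda(C)=\lambda$ by \eqref{eq:exact}. The mean of $C(F)^2$ over the
signs and all feasible $F$ is $\lambda$. Fix signs for which the mean over $F$
is at most $\lambda$. The values $C(F)$ are integers. By Markov's inequality, a
fraction at least $1-\lambda$ of them are zero, and a fraction at least $3/4$
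lie in $[-2\sqrt\lambda,2\sqrt\lambda]$. Thus $p(C)\ge1-\lambda$ and
$p(C)\ge3/(16\sqrt\lambda+4)$. The first bound gives the claim for
$\lambda\le1/2$, and the second for $\lambda>1/2$.
\end{proof}

Within a single isotopy class, the range excluded from
Theorem~\ref{thm:main}(ii) is a true exception, up to the factor
$n^\varepsilon$.

\begin{example}\label{ex:cyclic}
Let $s\ge5$, $d=s+1$, $n\ge4$ and
$F=\{x:x_1+\cdots+x_d\equiv0\pmod n\}$. For $X\subseteq[\nu]^{d-2}$ let $C$ be
$1$ on $\{(1,1)\}\times X$, $-1$ on $\{(2,2)\}\times X$ and $0$ elsewhere. By
\eqref{eq:exact}, $\lambda(C)=2|X|/n$, which can have any order of magnitude
between $n^2$ and $n^{s-2}$. We have $C(\Phi)=0$ whenever
\[
\pi_1^{-1}(1)+\pi_2^{-1}(1)\equiv\pi_1^{-1}(2)+\pi_2^{-1}(2)\pmod n.
\]
Hence $p_F(C)\ge1/(n-1)$, which matches Theorem~\ref{thm:main}(i).
\end{example}

\section{Conclusion}

The COVP characterization by sum-decomposable arrays is the extreme case of
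inequality~\eqref{eq:main}, which has the optimal order of magnitude. For
$n>2^s$ we proved this inequality for all real arrays when $s\le3$. This covers
the axial problem in every dimension, the planar problem in dimensions three
and four, and mutually orthogonal Latin squares. For larger $s$ one range
remains, in which we have only $p(C)=O(1/n)$.

\begin{question}
Does \eqref{eq:main} hold for $s\ge4$ and
$n^2<\lambda(C)<n^{s-2+\varepsilon}$?
\end{question}

By Example~\ref{ex:cyclic}, a positive answer for $s\ge5$ cannot come from a
bound that is valid in every isotopy class.

\end{document}
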